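# A Short Proof of the Convergence of the Stochastic Heavy Ball Method With Approximate Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tadipatri and Vidyasagar showed that the Stochastic Heavy Ball (SHB) algorithm converges almost surely even when the gradient estimate is biased, its variance grows with time, and the step sizes are random. We give a short proof of their theorem, with the same hypotheses and conclusions. (i) No auxiliary iterate is introduced. The objective is expanded around the current iterate, once forward and once backward in time, and the momentum term cancels. (ii) This gives a descent inequality that holds on every sample path and for every step size. (iii) The only result quoted is that a nonnegative supermartingale converges. (iv) The same inequality yields their rates under the Polyak-Łojasiewicz condition, and their results on zero-order methods and block updating.

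## 1 Introduction

This paper concerns the stochastic version of Polyak's Heavy Ball method [10] for minimizing a smooth, possibly nonconvex function $J:\mathbb R^d\to\mathbb R$:

$$
\theta_{t+1}=\theta_t+\mu(\theta_t-\theta_{t-1})-\alpha_t h_{t+1},\qquad t\ge 0. \tag{1}
$$

The momentum $\mu\in[0,1)$ is constant, $\alpha_t>0$ is the step size, and $h_{t+1}$ is a random estimate of $\nabla J(\theta_t)$. The case $\mu=0$ is Stochastic Gradient Descent (SGD).

The main theorem of Tadipatri and Vidyasagar [15, Theorem 5] gives almost sure convergence of (1) under very weak conditions on $h_{t+1}$ and $\alpha_t$. We show that one elementary deterministic lemma makes this theorem about as easy to prove as its special case $\mu=0$.

### 1.1 Literature Review

We review only work that bears on the method of proof. The case $\mu=0$ of the theorem is due to Karandikar and Vidyasagar [6]. For $\mu>0$, the standard approach introduces the velocity and a shifted iterate,

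$$
v_t=\theta_t-\theta_{t-1},\qquad w_t=\theta_t+\frac{\mu}{1-\mu}v_t. \tag{2}
$$

Then $w_{t+1}=w_t-\alpha_t h_{t+1}/(1-\mu)$, which resembles SGD, and one studies $J(w_t)$ plus a multiple of $\|v_t\|^2$. The difficulty is that $h_{t+1}$ estimates the gradient at $\theta_t$, not at $w_t$. This leads to three further steps.

- (a) The hypotheses on $h_{t+1}$ are rewritten in terms of $w_t$ and $v_t$.
- (b) A cross term $\alpha_t\|\nabla J(w_t)\|\,\|v_t\|$ is absorbed into the negative terms, once the step size is small enough.
- (c) After the Robbins-Siegmund theorem [12] has been applied, the conclusions are carried back from $w_t$ to $\theta_t$.

The simplest version of this argument known to us is that of Liu and Yuan [7], for unbiased gradients and deterministic step sizes. Tadipatri and Vidyasagar extend it to their setting. For step (b), they show that a $2\times2$ quadratic form is positive definite after a path-dependent time.

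Later work largely retains this approach. Vidyasagar [16] adapts the change of variables to time-varying parameters, and Mukherjee and Liu [9] use it for clipped gradients. Hudiani [5] keeps (2), but replaces the Robbins-Siegmund theorem by Gronwall's inequality and Doob's theorem. Weissmann et al. [17] extend the rates of [7] to weaker forms of gradient domination. A different technique, based on time windows, is used by Qiu, Ma and Milzarek [11] to obtain convergence of the iterates.

Next we list the ideas on which our proof draws.

- Alvarez and Attouch [1] analyze an inertial proximal method through an expression of the form $\varphi_t-\mu\varphi_{t-1}+c\|v_t\|^2$, where $\varphi_t$ is a squared distance to a solution. Our Lyapunov function has this shape, with the nonconvex objective in place of $\varphi_t$.
- Comparing $\langle\nabla J(\theta_t),v_t\rangle$ with $J(\theta_t)-J(\theta_{t-1})$ is familiar for convex functions [4, 13] and weakly convex functions [8]. There the inner product is bounded from below, and a shifted iterate is still used. We bound it from above.
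- The inner product itself appears in the Lyapunov function of Gadat, Panloup and Saadane [3], for a different parametrization of SHB.
- Lemma 1 below is the easy case of the Robbins-Siegmund theorem, proved by the usual normalization. The weighting by $t^\lambda$ in the proof of Theorem 2 comes from [6, 7].

### 1.2 Contributions of the Paper

The theorems are those of [15]. Our contribution is the proof, which we have not seen elsewhere.

- Steps (a), (b) and (c) are all eliminated. Each estimate involves only the gradient $\nabla J(\theta_t)$, which is the one appearing in the hypotheses and the conclusions.
- Momentum is handled before any expectation is taken. The resulting inequality holds from $t=0$, so there is no random time after which the analysis has to be restarted.
- No lemma from [15] or [6] is used, nor is the general Robbins-Siegmund theorem. One short supermartingale lemma, proved here, gives both convergence and rates.
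- The proof needs only a one-sided quadratic bound on $J$. It therefore also covers some nonsmooth functions (Remark 1).

### 1.3 Organization of the Paper

Section 2 contains the assumptions and the supermartingale lemma. Section 3 proves the descent inequality, the main theorem and the rates, and then treats zero-order methods. Section 4 treats block updating, and Section 5 concludes.

## 2 Assumptions and Background Results

### 2.1 Standing Assumptions and Their Consequences

All norms are Euclidean. As in [15], we assume the following throughout.

- **(S1)** $J$ is $C^1$, and $\nabla J$ is Lipschitz with constant $L>0$.
- **(S2)** $J$ attains its infimum, which is normalized to be $0$.

By (S1), the quantity

$$
J(\theta+u)-J(\theta)-\langle\nabla J(\theta),u\rangle=\int_0^1\langle\nabla J(\theta+su)-\nabla J(\theta),u\rangle\,ds
$$

has absolute value at most $\frac L2\|u\|^2$. In particular,

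$$
J(\theta+u)\le J(\theta)+\langle\nabla J(\theta),u\rangle+\frac L2\|u\|^2. \tag{3}
$$

Taking $u=-\nabla J(\theta)/L$ and using $J\ge0$ gives

$$
\|\nabla J(\theta)\|^2\le 2LJ(\theta). \tag{4}
$$

Let $\rho(\theta)$ be the distance from $\theta$ to the set of minimizers. A map $\psi:[0,\infty)\to[0,\infty)$ is of **Class $\mathcal B$** if $\psi(0)=0$ and $\psi$ is bounded away from zero on each compact subinterval of $(0,\infty)$. The next three properties are assumed only where stated.

- **(PL)** There is $K>0$ with $\|\nabla J(\theta)\|^2\ge KJ(\theta)$ for all $\theta$.
- **(KL')** There is $\psi$ of Class $\mathcal B$ with $\|\nabla J(\theta)\|\ge\psi(J(\theta))$ for all $\theta$.
- **(NSC)** The sets $\{J\le c\}$ are compact, and there is $\eta$ of Class $\mathcal B$ with $\rho(\theta)\le\eta(J(\theta))$ for all $\theta$.

Let $\{\mathcal F_t\}$ be a filtration such that $\theta_{-1}$ and $\theta_0$ are $\mathcal F_0$-measurable, $\alpha_t$ is $\mathcal F_t$-measurable, and $h_{t+1}$ is $\mathcal F_{t+1}$-measurable. Write $E_t$ for conditional expectation given $\mathcal F_t$, and set

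$$
J_t=J(\theta_t),\qquad g_t=\nabla J(\theta_t),\qquad z_t=E_t(h_{t+1}).
$$

The error model of [15] is that, for some nonnegative constants $B_t$ and $M_t$,

$$
\|z_t-g_t\|\le B_t(1+\|g_t\|),\qquad E_t\|h_{t+1}-z_t\|^2\le M_t^2(1+J_t). \tag{5}
$$

Only conditional moments are assumed to be finite. Statements about random variables are meant almost surely.

### 2.2 A Supermartingale Lemma

We quote one result: *a nonnegative supermartingale converges almost surely to a finite limit* [2, Theorem 4.2.12].

**Lemma 1.** *Let $Y_t\ge1$, $U_t\ge0$ and $f_t\ge0$ be finite adapted processes such that $\sum_t f_t<\infty$ and*

$$
E_t(Y_{t+1})\le(1+f_t)Y_t-U_t,\qquad t\ge0.
$$

*Then $Y_t$ has a finite limit, and $\sum_t U_t<\infty$.*

**Proof.** The products $\Pi_t=Y_0\prod_{s<t}(1+f_s)$ increase to a finite positive limit, and $\Pi_{t+1}$ is $\mathcal F_t$-measurable. Dividing the hypothesis by $\Pi_{t+1}$ shows that

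$$
X_t=\frac{Y_t}{\Pi_t}+\sum_{s<t}\frac{U_s}{\Pi_{s+1}}
$$

is a nonnegative supermartingale with $X_0=1$. Hence $X_t$ converges. The sum is nondecreasing and at most $X_t$, so it converges, and therefore so does $Y_t/\Pi_t$. Both claims follow because $\Pi_t$ has a finite limit. ∎

## 3 Convergence Theorems for SHB

### 3.1 Preliminaries: A Pathwise Descent Inequality

With $v_t=\theta_t-\theta_{t-1}$, the algorithm reads $v_{t+1}=\mu v_t-\alpha_t h_{t+1}$. Define

$$
\beta=1-\mu,\qquad D_t=\frac L2\|v_t\|^2,\qquad V_t=J_t-\mu J_{t-1}+\frac3\beta D_t. \tag{6}
$$

The next lemma says that $V_t$ behaves under SHB as $J_t$ does under SGD. No probability is involved.

**Lemma 2.** *For arbitrary $\alpha_t$ and $h_{t+1}$, and all $t\ge0$,*

$$
V_{t+1}\le V_t-D_t-\alpha_t\langle g_t,h_{t+1}\rangle+\frac{2L}{\beta^2}\alpha_t^2\|h_{t+1}\|^2, \tag{7}
$$

$$
V_t\ge\frac\beta2 J_t. \tag{8}
$$

**Proof.** Apply (3) at $\theta_t$, once toward $\theta_{t+1}$ and once toward $\theta_{t-1}$:

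$$
J_{t+1}\le J_t+\langle g_t,v_{t+1}\rangle+D_{t+1},\qquad
J_{t-1}\le J_t-\langle g_t,v_t\rangle+D_t. \tag{9}
$$

Add $\mu$ times the second inequality to the first. Since $v_{t+1}-\mu v_t=-\alpha_t h_{t+1}$, we obtain

$$
J_{t+1}-\mu J_t\le J_t-\mu J_{t-1}-\alpha_t\langle g_t,h_{t+1}\rangle+D_{t+1}+\mu D_t. \tag{10}
$$

Next, $v_{t+1}=\mu v_t+\beta(-\alpha_t h_{t+1}/\beta)$ is a convex combination, so

$$
D_{t+1}\le\mu D_t+\frac{L}{2\beta}\alpha_t^2\|h_{t+1}\|^2. \tag{11}
$$

Add $1+3/\beta$ times (11) to (10). The coefficient of $D_t$ on the right is $2\mu+3\mu/\beta=3/\beta+2\mu-3\le3/\beta-1$. Since also $1+3/\beta\le4/\beta$, this gives (7).

By (4), we have $|\langle g_t,v_t\rangle|\le2\sqrt{J_tD_t}\le\frac\beta2J_t+\frac2\beta D_t$. The second inequality in (9) therefore gives $\mu J_{t-1}\le(\mu+\frac\beta2)J_t+\frac3\beta D_t$, which is (8). ∎

### 3.2 Convergence Under Full Coordinate Updating

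We now prove the main theorem.

**Theorem 1** ([15, Theorem 5]). *Suppose that (S1), (S2) and (5) hold, and that*

$$
\sum_{t=0}^\infty\alpha_t^2<\infty,\qquad\sum_{t=0}^\infty\alpha_tB_t<\infty,\qquad\sum_{t=0}^\infty\alpha_t^2M_t^2<\infty. \tag{12}
$$

*Then the iterates of (1) have the following properties.*

1. *The sequences $J(\theta_t)$ and $\nabla J(\theta_t)$ are bounded, and $J(\theta_t)$ converges.*
2. *If also (KL') holds and $\sum_t\alpha_t=\infty$, then $J(\theta_t)\to0$ and $\nabla J(\theta_t)\to0$.*
3. *If (NSC) holds along with the hypotheses of Item 2, then $\rho(\theta_t)\to0$.*

**Proof.** Let $A=2(1+2L)/\beta$. By (4), the Cauchy-Schwarz inequality and (8),

$$
(1+\|g_t\|)^2\le(1+2L)(1+J_t)\le A(1+V_t).
$$

From (5) we have $\|z_t\|\le(1+B_t)(1+\|g_t\|)$, and

$$
\begin{aligned}
\langle g_t,z_t\rangle&\ge\|g_t\|^2-AB_t(1+V_t),\\
E_t\|h_{t+1}\|^2&\le\|z_t\|^2+M_t^2(1+J_t)\le A\big[(1+B_t)^2+M_t^2\big](1+V_t).
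\end{aligned} \tag{13}
$$

Taking $E_t$ in (7) therefore gives

$$
E_t(V_{t+1})\le V_t+f_t(1+V_t)-\big(D_t+\alpha_t\|g_t\|^2\big), \tag{14}
$$

where

$$
f_t=A\alpha_tB_t+\frac{2LA}{\beta^2}\big[(\alpha_t+\alpha_tB_t)^2+\alpha_t^2M_t^2\big].
$$

A summable sequence is square-summable, so (12) implies $\sum_t f_t<\infty$. Lemma 1, with $Y_t=1+V_t$, now shows that

$$
V_t\to V_\infty<\infty,\qquad D_t\to0,\qquad\sum_t\alpha_t\|g_t\|^2<\infty. \tag{15}
$$

The three items follow on each sample path where (15) holds.

*Item 1.* By (8) and (4), $J_t$ and $g_t$ are bounded. By (6), $J_t=\mu J_{t-1}+V_\infty+o(1)$. Thus $\limsup J_t$ and $\liminf J_t$ both solve $x=\mu x+V_\infty$, and so they are equal.

*Item 2.* If $\lim J_t>0$, then $J_t$ eventually stays in a compact subinterval of $(0,\infty)$. By (KL'), $\|g_t\|$ is eventually bounded away from zero. Since $\sum_t\alpha_t=\infty$, this contradicts (15). Hence $J_t\to0$, and $g_t\to0$ by (4).

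*Item 3.* The iterates lie in a compact set $\{J\le c\}$. By Item 2 and continuity, each of their limit points is a minimizer. Hence $\rho(\theta_t)\to0$. ∎

The rates also follow from (14). As in [15], the constants implicit in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the sample path.

**Theorem 2** ([15, Theorem 6]). *Suppose that (S1), (S2), (PL) and (5) hold, with $B_t=O(t^{-\gamma})$ and $M_t=O(t^\delta)$ for some $\gamma>0$ and $\delta\ge0$. Let $\alpha_t$ be both $O(t^{-(1-\phi)})$ and $\Omega(t^{-(1-C)})$, where*

$$
0<C\le\phi<\min\{1/2-\delta,\ \gamma\}.
$$

*Put $\nu=\min\{1-2(\phi+\delta),\ \gamma-\phi\}$. Then $J(\theta_t)$ and $\|\nabla J(\theta_t)\|^2$ are $o(t^{-\lambda})$ for every $\lambda\in(0,\nu)$. In particular, any $\lambda<\min\{1-2\delta,\gamma\}$ is achieved by taking $\phi$ small enough.*

**Proof.** Inequality (14) holds, and the hypotheses give $f_t=O(t^{-1-\nu})$. Let $a_t=\min\{K\alpha_t,\beta/3\}$. By (PL) and (6),

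$$
D_t+\alpha_t\|g_t\|^2\ge a_t\Big(J_t+\frac3\beta D_t\Big)\ge a_tV_t.
$$

Hence $E_t(V_{t+1})\le(1-a_t)V_t+f_t(1+V_t)$.

Fix $\lambda\in(0,\nu)$, and put $r_t=(t+1)^\lambda$ and $e_t=\max\{0,\frac1{t+1}-a_t\}$. Since $\lambda<1$,

$$
r_{t+1}(1-a_t)\le r_t\Big(1+\frac1{t+1}\Big)(1-a_t)\le r_t(1+e_t).
$$

Therefore $Y_t=1+r_tV_t$, which is at least $1+V_t$, satisfies

$$
E_t(Y_{t+1})\le(1+e_t+r_{t+1}f_t)\,Y_t.
$$

Because $C>0$, we have $ta_t\to\infty$, so only finitely many $e_t$ are nonzero. Because $\lambda<\nu$, the sequence $r_{t+1}f_t$ is summable. Lemma 1 gives $V_t=O(t^{-\lambda})$. As $\lambda<\nu$ was arbitrary, $O$ may be replaced by $o$. Now apply (8) and (4). ∎

**Remark 1.** These proofs use (S1) only through (3) and the continuity of $J$. Both theorems therefore hold for a continuous $J$ satisfying (S2), if $\nabla J$ is replaced throughout by any Borel vector field for which (3) is true.

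An example is the minimum of finitely many functions satisfying (S1), with the gradient of the first function that attains the minimum. This vector field can be discontinuous. Proofs based on (2) use the bound $\|\nabla J(w_t)-\nabla J(\theta_t)\|\le L\|w_t-\theta_t\|$, which is then unavailable.

### 3.3 Application to Zero-Order Methods

For completeness, we check that Theorem 1 covers the two-measurement estimate of Spall [14]. Let $\Delta_{t+1}\in\{-1,1\}^d$ be independent of $\mathcal F_t$, with pairwise independent components of mean zero. For constants $c_t>0$, set

$$
h_{t+1,i}=\frac{J(\theta_t+c_t\Delta_{t+1})-J(\theta_t-c_t\Delta_{t+1})+\xi_{t+1,i}}{2c_t\Delta_{t+1,i}}.
$$

Here $\xi_{t+1,i}$ is the combined error of the two measurements. Given $\mathcal F_t$ and $\Delta_{t+1}$, it is assumed to have mean zero and variance at most $\sigma^2$.

**Corollary 1** (cf. [15, Theorem 7]). *Suppose that (S1) and (S2) hold, $c_t\to0$, $\sum_t\alpha_tc_t<\infty$ and $\sum_t\alpha_t^2/c_t^2<\infty$. Then Items 1–3 of Theorem 1 hold for this estimate.*

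**Proof.** The remainder bound preceding (3) gives

$$
h_{t+1,i}=\Delta_{t+1,i}\Big(\langle g_t,\Delta_{t+1}\rangle+R_{t+1}+\frac{\xi_{t+1,i}}{2c_t}\Big),\qquad|R_{t+1}|\le\frac{Ldc_t}{2}.
$$

The term $\Delta_{t+1,i}\langle g_t,\Delta_{t+1}\rangle$ has conditional mean $g_{t,i}$ and conditional second moment $\|g_t\|^2\le2LJ_t$. Hence (5) holds with $B_t=O(c_t)$ and $M_t=O(1/c_t)$, and (12) follows. ∎

## 4 Convergence Under Block Updating

In block updating, $h_{t+1}$ in (1) is replaced by the componentwise product $s_{t+1}\circ h_{t+1}$. The mask $s_{t+1}$ is $\mathcal F_{t+1}$-measurable and independent of the pair $(\mathcal F_t,h_{t+1})$. Its components have mean $1$ and second moment at most a constant $q\ge1$. The three schemes of [15] are of this kind.

| Coordinates selected | Weight per selection | $q$ |
|---|---|---|
| One, uniformly at random | $d$ | $d$ |
| $N$, uniformly with replacement | $d/N$ | $1+(d-1)/N$ |
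| Each with probability $p_t\ge p>0$ | $1/p_t$ | $1/p$ |

**Corollary 2** (cf. [15, Corollary 1]). *Theorems 1 and 2 remain true when $h_{t+1}$ in (1) is replaced by $s_{t+1}\circ h_{t+1}$.*

**Proof.** Lemma 2 holds for any search direction. The mask leaves the conditional mean $z_t$ unchanged, and multiplies the second bound in (13) by at most $q$. Thus (14) holds with $qf_t$ in place of $f_t$, and the rest of both proofs is unchanged. ∎

## 5 Conclusions and Future Work

Along any Heavy Ball trajectory, the objective values themselves satisfy a Heavy Ball inequality, namely (10). Adding a multiple of the kinetic energy turns this into a descent inequality of the same form as for SGD. The convergence theorem of [15] then follows from the convergence of a single nonnegative supermartingale.

The constants in Lemma 2 grow without bound as $\mu\to1$. It would be interesting to know whether a similarly direct argument handles momentum sequences that tend to $1$, under the error model (5).
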